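# One unknown sign per task: the computational limits of transfer in continual single-index learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continual single-index learning, a sequence of online tasks shares an index while each task has its own link. Exponential weights learn the index across tasks, and it has been asked whether an efficient algorithm can do the same. We show that it cannot, even in a well-specified model, assuming the hardness of Learning with Errors. For Lipschitz links with at most $k$ monotone pieces and $n$ observations per task, the best polynomial-time regret exponent is $1/\max(k,2)$ for every polynomial number of tasks. A learner that forgets all previous tasks attains it. The lower bound holds even when each link is known up to its sign. In contrast, when all links are nondecreasing, we give dimension-free gradient methods that do benefit from previous tasks.

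## 1 Introduction

A continual learner meets tasks one after another and tries to use the earlier ones to predict better on the later ones. Alquier, Mai and Pontil [1] analysed this problem for tasks that share a representation, using a meta-algorithm based on exponentially weighted aggregation (EWA). Mai [2] applied it to predictors $h_t(\theta^\top x)$, with a common index $\theta\in\mathbb R^d$ and a link $h_t$ specific to task $t$. With $T$ tasks of length $n$, the average regret is at most
$$\beta(n)+O\big(d\log(dT)/\sqrt T\big),\tag{1}$$
where $\beta(n)$ is the within-task regret when $\theta$ is known. Polynomially many tasks are thus as good as knowing the index. Whether this can be achieved efficiently is the question left open in [2].

We answer it negatively. There are well-specified problems in which each link is one of two known functions $\pm h$, so that $\beta(n)=O(1/n)$, and in which polynomially many tasks are computationally indistinguishable from noise. The resulting lower bound has the same exponent in $n$ as an algorithm that restarts at every task. This already happens for monotone links of unknown direction. We then show that knowing the direction restores efficient transfer.

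For one task with a monotone link, efficient algorithms go back to the Isotron [3,4]; see also [5,6]. For several tasks with nonlinear links, Cai, Chakraborty and Kpotufe [7] obtain near-sharp subspace estimation rates under Gaussian designs. Our upper bounds need no assumption on the covariate law or on task diversity.

The closest negative result we know is that of Bairaktari et al. [8]. They construct a Boolean class for which efficient multitask learning needs a larger total sample than inefficient learning. In our theorem no polynomial total sample suffices, although the same data would suffice if the signs were revealed. The limits in [9] are information-theoretic, whereas transfer is statistically easy here. Single-task hardness for rapidly oscillating links is due to Song, Zadik and Bruna [10].

Our reduction borrows rejection sampling from lattice problems [11,12] and key-dependent encryption [13], which was used for learning lower bounds in [14]. These tools alone leave a weak signal that accumulates over tasks. The main new step is to cancel that signal exactly, by letting covariates depend on earlier labels.

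Section 2 describes the model. Section 3 states the lower bound and the results for nondecreasing links. Section 4 gives the within-task algorithm that matches the lower bound. Section 5 discusses what remains open, and Section 6 contains the proofs.

## 2 Continual single-index setting

### 2.1 Setting

There are $T$ tasks of $n\ge2$ rounds. In round $i$ of task $t$, the learner sees $x_{t,i}\in\mathbb R^d$ with $\|x_{t,i}\|_2\le1$, predicts $\hat y_{t,i}\in[-1,1]$, and then sees $y_{t,i}\in[-1,1]$.

Let $\mathcal H_k$ be the set of 1-Lipschitz functions $[-1,1]\to[-1,1]$ with at most $k$ monotone pieces, and let $\mathcal H_\uparrow\subset\mathcal H_1$ contain the nondecreasing ones. Put $\bar k=\max(k,2)$. Constants $c,C>0$ depend only on $k$.

**Assumption 1.** There are an index $\theta$ with $\|\theta\|_2\le1$ and links $h_t$, each fixed before its task begins, with the following property. Given $\theta,h_1,\dots,h_t$ and everything observed or predicted before $y_{t,i}$, the mean of $y_{t,i}$ is $\mu_{t,i}=h_t(\theta^\top x_{t,i})$.

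As usual in online learning, covariates may depend on earlier labels. We say there is *no feedback* if all covariates of a task are also fixed before it begins and included in this conditioning. They are still revealed one at a time.

We measure performance by
$$\mathcal R=\frac1{nT}\sum_{t,i}\big[(\hat y_{t,i}-y_{t,i})^2-(\mu_{t,i}-y_{t,i})^2\big],\qquad \mathbb E\mathcal R=\frac1{nT}\sum_{t,i}\mathbb E(\hat y_{t,i}-\mu_{t,i})^2 .$$
When $\|\theta\|_1=1$, the compound regret of [2] is at least $\mathcal R$, so our lower bound applies to it. Our upper bounds concern $\mathbb E\mathcal R$ under Assumption 1. A learner is *efficient* if it runs in randomized time polynomial in $n,T,d$. Its predictions need not have single-index form.

### 2.2 Transfer without computational constraints

For the square loss, EWA over $N$ experts has cumulative regret at most $8\log N$ [15, Chapter 3]. Take as experts the tuples $(\theta,h_1,\dots,h_T)$ drawn from $\varepsilon$-nets. Then $\log N\le d\log(3/\varepsilon)+CT/\varepsilon$, and under Assumption 1 the discretization costs $C\varepsilon^2$ per round. Choosing $\varepsilon=n^{-1/3}$ gives, for all 1-Lipschitz links,
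$$\mathbb E\mathcal R\le C\Big(n^{-2/3}+\frac{d\log n}{nT}\Big).\tag{2}$$
The first term is the minimax rate of univariate Lipschitz regression [16]. We call it the *oracle rate*.

## 3 Regret bounds

### 3.1 Lower bound for efficient learners

**Assumption 2 (Learning with Errors, LWE).** For every $\alpha>0$ there are a modulus $m^\alpha\le q\le m^{O(1)}$ and an integer noise law with $|e|\le qm^{-\alpha}$ for which the following holds. Let $s$ be uniform in $\{\pm1\}^m$. Polynomial-size circuits have negligible advantage in distinguishing independent samples $(a,\langle a,s\rangle+e \bmod q)$, with $a$ uniform in $\mathbb Z_q^m$, from uniform samples.

This follows from the standard LWE assumption with polynomial modulus-to-noise ratios [17], by the binary-secret reduction of [18].

**Theorem 1.** *Fix $k\ge1$ and $K\ge7$, and let Assumption 2 hold. For large $d$ and $d^7\le n\le d^K$, there are an explicit $h\in\mathcal H_k$ and a random environment satisfying Assumption 1 with*
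$$\|\theta\|_1=1,\qquad y_{t,i}\in\{\pm1\},\qquad h_t\in\{h,-h\},$$
*such that every efficient learner has, for all sufficiently large $d$ and all $T\le d^K$,*
$$\mathbb E\mathcal R\ \ge\ d^{-13}\,n^{-1/\bar k}.$$
*The environment never looks at the learner's predictions.*

**Remark 1.** The bound does not decrease with $T$. Since $\beta(n)=O(1/n)$ for the class $\{h,-h\}$, no efficient learner achieves (1). This remains so if the last term of (1) is relaxed to $\mathrm{poly}(n,d)/T^{a}$ for any $a>0$.

**Remark 2.** If the signs were revealed, the learner could flip labels and treat all the data as one task. Proposition 1 below would then give regret $(nT)^{-1/\bar k}$ up to logarithms. One hidden bit per task is therefore responsible for the whole loss.

### 3.2 Nondecreasing links without feedback

The next algorithm is related to the Isotron. It carries only one vector from a task to the next.

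> **Algorithm 1.** *Input:* a step size $\gamma$ and a partition of $[-1,1]$ into $B$ equal bins. Set $\theta_1=0$. For $t=1,\dots,T$:
>
> **i.** Place each $x_{t,i}$ in the bin containing $\theta_t^\top x_{t,i}$.
>
> **ii.** Predict the mean of the earlier labels of this task in that bin, or $0$ if there are none.
>
> **iii.** After the task, set $g_t=\sum_i y_{t,i}(x_{t,i}-\bar x_{t,i})$, where $\bar x_{t,i}$ is the mean covariate in the bin of $x_{t,i}$.
>
> **iv.** Let $\theta_{t+1}$ be the projection of $\theta_t+\gamma g_t$ on the unit ball.

**Theorem 2.** *Suppose Assumption 1 holds with $h_t\in\mathcal H_\uparrow$ and no feedback. With $\gamma=1/(2n)$ and $B=\lceil(n/\log n)^{1/3}\rceil$, Algorithm 1 satisfies*
$$\mathbb E\mathcal R\le C\Big(\frac{\log n}{n}\Big)^{2/3}+\frac8T .$$

Up to a logarithm, the oracle rate is reached after $n^{2/3}$ tasks, in any dimension, with $O(d)$ operations per observation.

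### 3.3 Nondecreasing links with feedback

Theorem 1 uses feedback, so a fair comparison must allow it. Feedback biases within-group statistics such as $g_t$, a familiar problem in panel data [19]. We replace $g_t$ by sums along cycles that go forward in time except for one edge.

Number the observations of a task in one bin $1,\dots,N$. For each power of two $R\le n$, put $\lambda_R=R^{-3/4}$. Draw $r$ uniformly from $\{1,\dots,R\}$, and independently let $S$ contain each element of $\{1,\dots,2R\}$ with probability $\lambda_R$, independently across elements. List $\{r\}\cup(S\cap(r,N])$ as $i_0<\dots<i_l$, put $i_{-1}=i_l$, and define
$$Z_R=\sum_{j=0}^l y_{i_j}(x_{i_j}-x_{i_{j-1}}),$$
with $Z_R=0$ and $l=0$ if $r>N$. For $R<i\le2R$, let $\pi_{ij}$ be the probability that $j$ is the largest element of $\{r\}\cup(S\cap(r,i))$.

> **Algorithm 2.** Run Algorithm 1 with two changes.
>
> **ii′.** Predict $\sum_{j<i}\pi_{ij}y_j$ for the $i$-th observation in a bin, and $0$ for the first.
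>
> **iii′.** Set $g_t=\sum_{\text{bins}}\sum_R\lambda_R^{-1}\mathbb E_{r,S}Z_R$.

All edge probabilities are explicit, so this algorithm is efficient.

**Theorem 3.** *Suppose Assumption 1 holds with $h_t\in\mathcal H_\uparrow$. With $\gamma=1/(n\sqrt T\log n)$ and $B=\lceil n^{3/11}\rceil$, Algorithm 2 satisfies*
$$\mathbb E\mathcal R\le C\big(n^{-6/11}+T^{-1/2}\big)\log n .$$

## 4 A within-task algorithm

### 4.1 Matrix EWA for online single-index learning

To show that Theorem 1 is tight, we need a single-task learner that tolerates feedback. We combine defensive forecasting [20] with matrix exponential weights [21]. Since $\mathcal H_1\subset\mathcal H_2$, take $k\ge2$.

Let $J=\lceil\log_2n\rceil+1$, and let $\mathcal V$ be a grid of $2^J$ equally spaced points from $-1$ to $1$. With $I$ ranging over the dyadic blocks of $\mathcal V$, define
$$\varphi(x,v)=\Big(\frac{(1,x)}{\sqrt2}\Big)^{\otimes(k-1)}\otimes\frac{(\mathbf 1\{v\in I\})_I}{\sqrt{J+1}},\qquad\|\varphi\|_2\le1 .$$

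> **Algorithm 3.** Set $S_\zeta=0$ for each $\zeta\in\{\pm2^{-j}:2\le j\le J\}$. For $i=1,\dots,n$:
>
> **i.** Put $\Phi=\sum_\zeta\operatorname{tr}e^{S_\zeta}$ and $\psi(v)=\Phi^{-1}\sum_\zeta\zeta\,\varphi(x_i,v)^\top e^{S_\zeta}\varphi(x_i,v)$.
>
> **ii.** If $\psi(1)\ge0$, predict $1$. Else, if $\psi(-1)\le0$, predict $-1$. Else, find adjacent $v,v'$ with $\psi(v)>0\ge\psi(v')$ and draw $\hat y_i\in\{v,v'\}$ so that $\mathbb E\psi(\hat y_i)=0$.
>
> **iii.** With $\varphi_i=\varphi(x_i,\hat y_i)$, add $\log(1+\zeta(y_i-\hat y_i))\,\varphi_i\varphi_i^\top$ to each $S_\zeta$.

For fixed $k$, the matrices have polynomial size.

**Proposition 1.** *Under Assumption 1 with $h_t\in\mathcal H_k$, restarting Algorithm 3 at every task gives $\mathbb E\mathcal R\le Cn^{-1/\bar k}\log^4(nd)$.*

### 4.2 The resulting exponents

The *single-task exponent* of a class of links is the supremum of those $a$ for which some efficient learner guarantees $\mathbb E\mathcal R\le\mathrm{poly}(d)\,n^{-a}$ when $T=1$. The *continual exponent* is defined likewise, with the guarantee required only once $T$ exceeds a polynomial in $n,d$ of the learner's choice.

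**Corollary 1.** *Under Assumptions 1 and 2, the exponents are as follows.*

| Links | Single-task | Continual |
|---|---|---|
| $\mathcal H_k$, $k\ge1$ | $1/\bar k$ | $1/\bar k$ |
| $\mathcal H_\uparrow$ | $1/2$ | at least $6/11$ |

*Proof.* Proposition 1 and Theorem 3 give attainability. To exclude $a>1/\bar k$, apply Theorem 1 with $n$ a sufficiently large power of $d$. When $T=k=1$, the sign can be moved into the index, because $-h(\theta^\top x)=\tilde h(-\theta^\top x)$ with $\tilde h(z)=-h(-z)$. So the single-task lower bound also holds for $\mathcal H_\uparrow$. ∎

## 5 Discussion and Conclusion

By (2), a learner with unlimited time reaches the oracle rate on every class considered here. For an efficient learner, additional tasks improve the exponent for nondecreasing links, and for none of the classes $\mathcal H_k$.

Two questions remain. We do not know how far Theorem 1 extends to designs without feedback. We also do not know whether the exponent $6/11$ in Theorem 3 can be raised to $2/3$.

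## 6 Proofs

We use three standard facts.

- *Golden–Thompson:* $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$.
- *Azuma:* a martingale started at $0$ with increments bounded by $b_i$ ever exceeds $a$ in absolute value with probability at most $2\exp(-a^2/(2\sum b_i^2))$.
- *Projected gradient steps* [22]: step iv of Algorithm 1 gives
$$\sum_t\langle g_t,\theta-\theta_t\rangle\le\frac1{2\gamma}+\frac\gamma2\sum_t\|g_t\|_2^2.\tag{3}$$

Other notation is local to each proof.

### 6.1 Proof of Theorem 1

LWE hides the high frequencies of a function of a secret projection. We build a link whose only visible part is a weak linear trend, and a design that can slightly modulate this trend. Feedback then cancels the trend on average over the sign. Finally, we simulate the whole process without knowing the secret.

**Step 1: the link.** Let $m=\lfloor\sqrt d\rfloor$, assumed large, and draw $s$ uniformly from $\{\pm1\}^m$. For $w\in\mathcal C=[-\frac12,\frac12]^m$ put
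$$u=\langle s,w\rangle/m,\qquad x=w\otimes w/m,\qquad\theta=s\otimes s/m^2,$$
padding with zeros. Then $|u|\le\frac12$, $\|x\|_2\le1$, $\|\theta\|_1=1$ and $\theta^\top x=u^2/m$. Densities of $(w,y)$ are taken relative to the uniform law on $\mathcal C\times\{\pm1\}$.

Set $M=2m^2$, $L=4M$, $\eta=m^{-7}n^{-1/2}$, and
$$(\rho,c_0)=\begin{cases}\big(m^{-4},\ n^{-1/2}\big),&k=1,\\ \big(m^{-4}n^{-1/(4k)},\ 1/(6L\rho)\big),&k\ge2,\end{cases}\qquad A=\frac{\rho^2}{m^2},\qquad p=\min(c_0,\tfrac14).$$

Choose a nonzero continuous function $g$ on $[0,\infty)$, linear between the knots $j/k$ and zero on $[1,\infty)$, such that
$$\int_0^1g(r^2)r^{2j}\,dr=0\qquad(0\le j\le k-2).$$
This is possible because there are $k$ unknowns and $k-1$ equations. The function $g$ changes sign at least $k-1$ times, since otherwise a polynomial of degree at most $k-2$ would share its sign. Hence $g(0),\dots,g(\frac{k-1}k)$ are nonzero and alternate in sign. Choose the overall sign so that $g$ increases on $[\frac{k-1}k,1]$.

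Let $f(u)=Ag(u^2/\rho^2)$ on $[-\frac12,\frac12]$, extended with period 1. Write $\|\cdot\|$ for the sum of the absolute Fourier coefficients, and $f_0$ for the part of $f$ with frequencies $|\ell|<m^2$.

The function $r\mapsto g(r^2)$ has vanishing moments below order $2k-2$ and a derivative of bounded variation. Its Fourier transform at $\xi$ is therefore at most $C\min(|\xi|^{2k-2},\xi^{-2})$ in absolute value. Substituting the parameters gives
$$\|f\|\le CA,\qquad\|c_0f_0\|\le Cc_0A(\rho m^2)^{2k-1}\le Cm^{-5}\eta .$$
Define
$$\tau(u)=\eta m^{-5}\cos(2\pi Mu)-c_0f_0(u),\qquad H(u)=f(u)+\eta u^2+\tau(u).$$

Since $|\frac{d}{dz}\cos(\omega\sqrt z)|\le\omega^2/2$, the derivative of $\tau$ with respect to $u^2$ is $O(\eta/m)$. On the support of $f$, the slopes of $f$ in this variable have magnitude of order $m^{-2}\gg\eta$. Thus $H$, as a function of $u^2$, has $k$ monotone pieces, the last of which keeps increasing up to $u^2=\frac14$.

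Put $h(z)=H(\sqrt{mz})$ on $[0,\frac1{4m}]$ and extend it by constants. Its Lipschitz constant is $O(1/m)$, so $h\in\mathcal H_k$, and $h(\theta^\top x)=H(u)$.

**Step 2: the designs.** Let $\Pi$ be the even 1-periodic trapezoid that equals $1$ on $[0,L\rho]$ and $0$ on $[2L\rho,\frac12]$. Its mean is $\bar\Pi=3L\rho=o(1)$. It is twice one tent function minus another, so $\|\Pi\|\le3$. Let $\Lambda=c_0\Pi+c_1(1-\Pi)$, where $c_1\in[\frac12,2]$ is chosen to make the mean of $\Lambda$ equal to 1. For $|\beta|\le2m^{-6}$, put
$$V(u)=\frac{2m^5}{1-\bar\Pi}\,(1-\Pi(Lu))\,u^2\cos(2\pi Mu),\qquad W_\beta(u)=\Lambda(Lu)+\beta V(u).$$
Because $|\beta V|\le(C/m)(1-\Pi(Lu))$, both $W_\beta$ and $\Lambda(Lu)+2\beta V$ are at least $p$.

The function $W_\beta-1$ is a sum of terms $e^{2\pi\mathrm i\ell u}$ and $w_aw_be^{2\pi\mathrm i\ell u}$, with $\ell$ a nonzero multiple of $m$. Each integrates to zero in any coordinate other than $a,b$. So $W_\beta$ is a probability density on $\mathcal C$.

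Call an expression $\sum_{j=0}^2u^{2j}F_j(u)$ *masked* if each $F_j$ is even, 1-periodic, and has no frequency $|\ell|<m^2$. Its norm is $\sum_j\|F_j\|$. We claim that
$$W_\beta H=(1+\beta)\,\eta u^2\Lambda(Lu)+R_0+\beta R_1\tag{4}$$
with $R_0,R_1$ masked. On the support of $f$ we have $\Lambda(Lu)=c_0$ and $V=0$. Hence (4) holds with
$$R_0=c_0(f-f_0)+\eta m^{-5}\cos(2\pi Mu)+(\Lambda(Lu)-1)\tau,$$
$$R_1=V\cdot(\eta u^2-c_0f_0)+\eta u^2\Big[\frac{1-\Pi(Lu)}{1-\bar\Pi}\,(1+\cos4\pi Mu)-\Lambda(Lu)\Big].$$
The frequencies of $\Lambda(Lu)-1$ are nonzero multiples of $4M$, and those of $V$ are odd multiples of $M$. Those of the bracket are multiples of $2M$, and its constant term is zero. This proves the claim. The same formulas give
$$\|R_0\|+2m^{-6}\|R_1\|\le C\big(c_0A+(1+c_0)\eta\big)\le p/4.\tag{5}$$

For a sign $\sigma$, equation (4) yields
$$W_\beta(u)\,(1+y\sigma H(u))=\tfrac12O_{\sigma,\beta}+\tfrac12Q_{\sigma,\beta},\tag{6}$$
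where
$$O_{\sigma,\beta}=\Lambda(Lu)\big(1+2y\sigma(1+\beta)\eta u^2\big),\qquad Q_{\sigma,\beta}=\Lambda(Lu)+2\beta V+2y\sigma(R_0+\beta R_1).$$
Both are probability densities. Nonnegativity of $Q_{\sigma,\beta}$ follows from (5).

**Step 3: the environment.** Tasks are independent given $s$. Each draws a uniform sign $\sigma$ and starts from the $m\times m$ matrix $\Gamma_0=0$. Write $G_i=s^\top\Gamma_is$, and let $|\Gamma|_1$ be the sum of the absolute entries of $\Gamma$. Round $i$ proceeds as follows.

1. Define $\beta_i$ by $1+\beta_i=1/(1+\sigma G_{i-1})$ if $|\Gamma_{i-1}|_1\le m^{-6}$, and $\beta_i=0$ otherwise.
2. A hidden fair coin declares the round *open* or *closed*.
3. If it is open, draw $(w_i,y_i)$ from $O_{\sigma,\beta_i}$ and set $\Gamma_i=\Gamma_{i-1}+2\eta m^{-2}y_iw_iw_i^\top$.
4. If it is closed, draw $(w_i,y_i)$ from $Q_{\sigma,\beta_i}$ and set $\Gamma_i=\Gamma_{i-1}$.

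By (6), the conditional mean of $y_i$ given $s$, $\sigma$, the past and $w_i$ is $\sigma H(u_i)$. So Assumption 1 holds with link $\sigma h$.

Since $n\ge m^{14}$, we have $\eta=o(A)$. Thus $|H|\ge cA$ on an interval $|u|\le c\rho$, where also $W_\beta=c_0$. For uniform $w$, the law of $u$ is symmetric and unimodal on $[-\frac12,\frac12]$, so it gives this interval mass at least $2c\rho$. In every round, therefore,
$$\mathbb E\mu_{t,i}^2\ge c\,c_0\rho A^2\ge c\,d^{-12}n^{-1/\bar k}.\tag{7}$$

**Step 4: exact cancellation.** Let $\mathcal E$ be the event that $|\Gamma_i|_1\le m^{-6}$ for all $i\le n$. In an open round, $G_i-G_{i-1}=2\eta y_iu_i^2$. On $\mathcal E$ this gives
$$O_{\sigma,\beta_i}(w_i,y_i)=\Lambda(Lu_i)\,\frac{1+\sigma G_i}{1+\sigma G_{i-1}} .$$
These ratios telescope. On $\mathcal E$, the joint density of the sign, the coins and the observations is
$$2^{-n}\prod_{i\text{ open}}\Lambda(Lu_i)\ \cdot\ \frac{1+\sigma G_n}2\ \cdot\prod_{i\text{ closed}}Q_{\sigma,\beta_i}(w_i,y_i).$$
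The following procedure has the same density on $\mathcal E$.

- **(a)** Draw all coins. In open rounds, draw $w_i$ from $\Lambda(Lu)$ and let $y_i$ be an independent fair sign. Compute the $\Gamma_i$. If $\mathcal E$ fails, fill the closed rounds with uniform samples and stop.
- **(b)** Draw a sign $\sigma$ with mean $G_n$.
- **(c)** Draw the closed rounds independently from $Q_{\sigma,\beta_i}$.

In (a), each entry of $\Gamma_i$ is a martingale with increments at most $\eta m^{-2}/2$. By Azuma's inequality, it ever exceeds $m^{-8}$ in absolute value with probability at most $2e^{-2m^2}$. The two procedures are thus within total variation distance $2m^2e^{-2m^2}$ per task.

**Step 5: an oracle from LWE.** Add an independent uniform $[0,1)$ variable to every entry of an LWE sample and divide by $q$. This gives $a$ uniform on the torus and $b\equiv\langle a,s\rangle\pmod1$, up to an error of at most $(m+2)m^{-\alpha}$. We ignore this error until Step 7. In the *null case* of uniform input, $(a,b)$ is exactly uniform.

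Write $\chi_S=\prod_{j\in S}s_j$. Given a query $(\ell,S)$ with $\ell\ge m^2$, put $\omega=\ell/m\ge m$. Choose uniformly one of the $\lceil\omega\rceil^m$ solutions of
$$\omega w+\tfrac14\mathbf 1_S\equiv a\pmod1,\qquad w\in\big[-\tfrac12,-\tfrac12+\lceil\omega\rceil/\omega\big)^m .$$
Repeat with fresh samples until $w\in\mathcal C$. Each attempt succeeds with probability at least $(1+1/\omega)^{-m}\ge1/e$. Return $w$ and $\phi=b-|S|/4$.

The vector $w$ is uniform on $\mathcal C$ whatever the query. In the LWE case, $\phi\equiv\ell u+\frac14\sum_{j\in S}(s_j-1)$, so
$$\cos2\pi\phi=\chi_S\cos2\pi\ell u,\qquad4\phi\equiv4\ell u\pmod 1.\tag{8}$$
In the null case, $\phi$ is uniform and independent of $w$.

**Step 6: simulation without the secret.** Put $D=2c_0+6$.

For (a), query $(M,\emptyset)$ and accept $w$ with probability $\Lambda(4\phi)/D$, repeating until acceptance. The output has density $\Lambda(Lu)$ in the LWE case and is uniform in the null case. Computing the $\Gamma_i$ does not require $s$.

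For (b), choose each pair $(j,j')$ with probability $|(\Gamma_n)_{jj'}|$ and declare $\sigma=\operatorname{sign}((\Gamma_n)_{jj'})\,s_js_{j'}$. With the remaining probability, let $\sigma$ be a fair sign. Then $\sigma$ has mean $G_n$. The simulator may not know its value, but knows a formula $\sigma=\pm\chi_S$.

For (c), consider expansions $\sum_j\lambda_je_j(w)\chi_{S_j}$ with known coefficients $\lambda_j$ and known functions $|e_j|\le1$. Call $\sum_j|\lambda_j|$ the *weight*. Weights are submultiplicative. Both $\sigma$ and $u^2=m^{-2}\sum_{j,j'}w_jw_{j'}s_js_{j'}$ have weight at most 1. On $\mathcal E$,
$$\beta_i=\sum_{r\ge1}(-\sigma G_{i-1})^r$$
has weight at most $2m^{-6}$. A term of this series can be drawn in proportion to its coefficient without knowing $s$ or $w$: draw a geometric $r$, then $r$ entries of $\Gamma_{i-1}$.

Drawing terms in this way, draw a fair label $y$ and use one of the following two branches, each with probability $\frac12$.

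*First branch.* Draw a term $(e,S)$ with $|e|\le2m^{-6}$ and $\mathbb E[e(w)\chi_S]=\beta_iu^2$ for every $w$. Query $(M,S)$ and set
$$\hat Q=2\Big[\Lambda(4\phi)+\frac{4m^5}{1-\bar\Pi}\,(1-\Pi(4\phi))\,e(w)\cos2\pi\phi\Big]-p .$$

*Second branch.* Using (5), draw a term $(e,S,\ell)$ with $\ell\ge m^2$, $|e|\le p/4$ and $\mathbb E[e(w)\chi_S\cos2\pi\ell u]=\sigma(R_0+\beta_iR_1)$ for every $w$. Query $(\ell,S)$ and set
$$\hat Q=p+4y\,e(w)\cos2\pi\phi .$$

In both branches $0\le\hat Q\le D$. Accept $(w,y)$ with probability $\hat Q/D$, repeating until acceptance.

In the LWE case, (8) gives $\mathbb E[\hat Q\mid w,y]=Q_{\sigma,\beta_i}(w,y)$. In the null case, the two branches have conditional means $2-p$ and $p$, because the cosine terms change sign under $\phi\mapsto\phi+\frac12$. Hence $\mathbb E[\hat Q\mid w,y]=1$.

The simulator therefore carries out (a)–(c) in the LWE case, and outputs independent uniform pairs $(w,y)$ in the null case.

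**Step 7: conclusion.** Fix an inverse polynomial $\varepsilon$. Simulating $T$ tasks takes expected polynomial time. We may stop after a polynomial number of steps, truncate the Fourier series at a polynomial frequency, and use polynomially many bits, at a total cost of $\varepsilon$ in total variation. The truncation is valid because the coefficients are at most $\mathrm{poly}(m)/\ell^2$.

All acceptance probabilities are $\mathrm{poly}(m)$-Lipschitz in $\phi$. Neither this Lipschitz constant nor the number of samples depends on $\alpha$. For $\alpha$ large enough, the LWE noise thus costs at most a further $\varepsilon$. By Assumption 2, every polynomial-size test distinguishes the $T$ tasks from independent uniform pairs with advantage $O(\varepsilon)$.

Consider the test that runs the learner and accepts with probability one quarter of its average loss. On uniform pairs, the expected average loss is at least 1. On our environment it is therefore at least $1-O(\varepsilon)$. The true predictor has expected loss $1-\mathbb E\mu_{t,i}^2$. Taking $\varepsilon=d^{-13}/n$ and applying (7) proves the theorem. ∎

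### 6.2 Proof of Theorem 2

Condition on everything fixed before task $t$, and drop the subscript $t$ from observations. Let $\bar\mu_i$ be the average of the $\mu_j$ in the bin of $i$, and put $V_t=\sum_i(\mu_i-\bar\mu_i)^2$.

For any numbers $a_1,\dots,a_N$ with running means $\bar a_j$,
$$\sum_{j\ge2}\tfrac{j-1}j\,(a_j-\bar a_{j-1})^2=\sum_j(a_j-\bar a_N)^2.$$
The noise terms $y_i-\mu_i$ are orthogonal and have variance at most 1. Applying the identity in each bin gives
$$\sum_i\mathbb E(\hat y_i-\mu_i)^2\le2V_t+B(2+\log n).\tag{9}$$

We have $\mathbb Eg_t=\sum_i(\mu_i-\bar\mu_i)x_i$. Since $h_t$ is nondecreasing and 1-Lipschitz,
$$(\mu_i-\mu_j)\,\theta^\top(x_i-x_j)\ge(\mu_i-\mu_j)^2.$$
Averaging over pairs within each bin yields $\langle\mathbb Eg_t,\theta\rangle\ge V_t$. Each $\theta_t^\top x_i$ is within $1/B$ of the centre of its bin, so
$$\langle\mathbb Eg_t,\theta_t\rangle\le\frac{\sqrt{nV_t}}B\le\frac{V_t}2+\frac n{2B^2}.$$
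Also $\mathbb E\|g_t\|_2^2\le nV_t+\sum_i\|x_i-\bar x_i\|_2^2\le nV_t+n$.

Inserting these bounds in (3) with $\gamma=1/(2n)$ gives $\sum_t\mathbb EV_t\le2nT/B^2+4n+T$. Together with (9), this proves the theorem. ∎

### 6.3 Proof of Theorem 3

Fix a task and a bin, and put $\xi_i=y_i-\mu_i$. Let $\bar Z_R$ be $Z_R$ with $\mu$ in place of $y$, and let $D_R=\sum_{j=0}^l(\mu_{i_j}-\mu_{i_{j-1}})^2$.

*The signal.* If $\Psi'=h_t$, then
$$h_t(z)(z-z')-\Psi(z)+\Psi(z')=\int_{z'}^z\big(h_t(z)-h_t(v)\big)\,dv\ge\tfrac12\big(h_t(z)-h_t(z'))^2 .$$
Summing around the cycle gives $\langle\bar Z_R,\theta\rangle\ge D_R/2$, a quantitative form of cyclic monotonicity [23]. Summation by parts, with $\theta_t^\top x_i$ measured from the centre of the bin, gives $\langle\bar Z_R,\theta_t\rangle\le D_R/4+2l/B^2$.

Put $\mathcal D=\sum_{\text{bins}}\sum_R\lambda_R^{-1}\mathbb E_{r,S}D_R$. Since $\mathbb E_{r,S}\,l\le\lambda_RN$, the signal contributes at least $\mathcal D/4-Cn\log n/B^2$ to $\langle g_t,\theta-\theta_t\rangle$.

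For $R<i\le\min(2R,N)$, the edge from $j<i$ to $i$ has probability $\lambda_R\pi_{ij}$. Hence
$$\mathcal D\ge\sum_{\text{bins}}\sum_{i\ge2}\sum_{j<i}\pi_{ij}(\mu_i-\mu_j)^2.\tag{10}$$

*The noise.* Along successive visits to a bin, the $\xi_i$ are martingale differences bounded by 2. Also $\sum_j\pi_{ij}=1$ and $\pi_{ij}\le Ci^{-3/4}$. By Azuma's inequality, with probability at least $1-n^{-2}$ we have, for all bins and all $i\le N$,
$$\Big|\sum_{j\le i}\xi_j\Big|+\Big|\sum_{j\le i}\xi_j\langle x_j,\theta-\theta_t\rangle\Big|\le C\sqrt{i\log n},\qquad\Big(\sum_{j<i}\pi_{ij}\xi_j\Big)^2\le Ci^{-3/4}\log n.\tag{11}$$
The exceptional event contributes $O(1)$ to the expectations below.

On forward edges, $\xi_i$ multiplies a vector determined before $y_i$ is seen, so these terms have mean zero. For the closing edge, let $e$ be the largest element of $S\cap[1,N]$; if there is none, the term vanishes. Averaged over $r$, its noise is
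$$\frac1R\sum_{r\le\min(R,\,e-1)}\xi_r(x_r-x_e).$$
The endpoint $e$ does not depend on $r$. By (11), the closing edges of one bin therefore change $\langle g_t,\theta-\theta_t\rangle$ by at most
$$C\sum_RR^{-1/4}\sqrt{\min(R,N)\log n}\le CN^{1/4}\sqrt{\log n}.$$

*Conclusion.* By concavity, $\sum_{\text{bins}}N^{1/4}\le B^{3/4}n^{1/4}$. Jensen's inequality, (10) and (11) give
$$\sum_i\mathbb E(\hat y_{t,i}-\mu_{t,i})^2\le2\,\mathbb E\mathcal D+CB^{3/4}n^{1/4}\log n\le8\,\mathbb E\langle g_t,\theta-\theta_t\rangle+C\Big(\frac n{B^2}+B^{3/4}n^{1/4}\Big)\log n .$$
The last term is $O(n^{5/11}\log n)$. Finally, $\|Z_R\|_2\le4l$ implies $\|g_t\|_2\le Cn\log n$. Summing over $t$ and applying (3) proves the theorem. ∎

### 6.4 Proof of Proposition 1

Fix a task with link $h$, and take $k\ge2$. We may assume that $n$ exceeds a constant depending on $k$.

**Step 1: the forecaster passes polynomial tests.** For $\|\varphi\|_2\le1$ and $a>-1$, Bernoulli's inequality gives $e^{\log(1+a)\varphi\varphi^\top}\preceq I+a\varphi\varphi^\top$. By Golden–Thompson, round $i$ increases $\log\Phi$ by at most $(y_i-\hat y_i)\psi(\hat y_i)$. The grid has mesh at most $2/n$ and $|\psi|\le\frac14$, so step ii makes the expected increase at most $1/n$. At the end, $\mathbb E\log\Phi\le C\log(nd)$.

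For a fixed vector $a$ we have $a^\top S_\zeta a\le\|a\|_2^2\log\Phi$. Using $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$, we obtain
$$\mathbb E\sum_i\big[\zeta(\mu_i-\hat y_i)-4\zeta^2\big]\langle a,\varphi_i\rangle^2\le C\|a\|_2^2\log(nd).\tag{12}$$

Call $P(v,z)$ *admissible* if it is a polynomial in $z$ of degree below $k$ whose coefficients have size and total variation at most $C$ as functions of $v$. Every final segment of $\mathcal V$ is a disjoint union of at most $J+1$ dyadic blocks. Expanding the coefficients in indicators of final segments shows that $P(v,\theta^\top x)=\langle a,\varphi(x,v)\rangle$ with $\|a\|_2\le CJ$.

For admissible $P,Q$ and a positive rate $\zeta$ of the algorithm, write $r=h(z)-v$ and define the *test*
$$F(v,z)=\zeta\,r\,PQ-2\zeta^2(P^2+Q^2).$$
Apply (12) to $(P+Q)/2$ with rate $\zeta$ and to $(P-Q)/2$ with rate $-\zeta$. Adding the two inequalities gives
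$$\mathbb E\sum_iF(\hat y_i,\theta^\top x_i)\le C\log^3(nd).\tag{13}$$

**Step 2: reduction to a pointwise claim.** Let $\delta$ be a power of two with $\delta^{2k}\asymp1/n$. We claim that there are $O(\log n)$ tests such that, at every $(v,z)\in\mathcal V\times[-1,1]$,
$$\text{all satisfy }F\ge-C\delta^{2k},\qquad\text{and one satisfies }F\ge c\,\delta^k|r|^k-C\delta^{2k}.\tag{14}$$
Summing (13) over these tests gives $\frac1n\sum_i\mathbb E|\mu_i-\hat y_i|^k\le Cn^{-1/2}\log^4(nd)$. The proposition follows by Jensen's inequality.

To prove (14), we may change $h$ uniformly by $\delta^{2k}$. So assume that its pieces are strictly monotone with alternating directions, and that no grid point is the value at a turning point. Extend the outer pieces to $\mathbb R$ with slopes $\pm1$, and let $\sigma$ be the direction of the last piece.

The equation $h=v$ has roots $a_1(v)<\dots<a_l(v)$ with $l\le k$, and $r$ has the sign of $\sigma\prod_j(z-a_j)$. Moreover $|z-a_j|\ge|r|$. The values at turning points split $\mathcal V$ into at most $k$ intervals. On each, $l$ is constant and the roots are bounded monotone functions of $v$.

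**Step 3: levels with $l<k$.** On these levels take $P=1$ and $Q=\sigma\prod_j(z-a_j)$. Elsewhere take $P=Q=0$. Let $\zeta=\delta^k$. This test is at least $-C\delta^{2k}$ everywhere. On the levels in question, $rPQ\ge|r|^{l+1}\ge c|r|^k$, as (14) requires.

**Step 4: levels with $l=k$.** These form an interval $I$. For dyadic $\Delta\in[\delta/2,16]$, put $\varepsilon_\Delta=\delta^k\Delta^{1-k}$. Let $a_-^\Delta<a_1$ and $a_+^\Delta>a_k$ be the outer points at which $|h-v|=\varepsilon_\Delta$. All these points lie in $[-5,5]$.

For $\Delta\ge\delta$, let $I_\Delta$ be the set of $v\in I$ for which
$$a_{j+1}-a_j\le\Delta\ \ (j<k),\qquad a_2-a_-^\Delta\le\Delta,\qquad a_+^\Delta-a_{k-1}\le\Delta .$$
Adjacent pieces have opposite directions, so each difference is monotone in $v$. Thus $I_\Delta$ is an interval, and $I_{16}=I$.

On $I_\Delta$, put $b_j=a_j$ for $1<j<k$, and
$$b_1=\max(a_-^{\Delta/2},\,a_2-\Delta),\qquad b_k=\min(a_+^{\Delta/2},\,a_{k-1}+\Delta).$$
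Then $b_1\in[a_-^{\Delta/2},a_-^\Delta]$, $b_k\in[a_+^\Delta,a_+^{\Delta/2}]$, and $b_k-b_1\le k\Delta$. Use the test
$$P=z-b_1,\qquad Q=\sigma\prod_{j\ge2}(z-b_j),\qquad\zeta=c_*\delta^k/\Delta,$$
with $P=Q=0$ outside $I_\Delta$ and $c_*$ a small dyadic constant. The polynomials are admissible, and $\zeta$ is a rate of the algorithm.

Let $v\in I_\Delta$, and let $D$ be the distance from $z$ to $[b_1,b_k]$.

- If $D\ge\Delta$, then $rPQ\ge\varepsilon_\Delta D^k\ge\zeta D^2/c_*$, while $P^2+Q^2\le CD^2$. For small $c_*$, this gives $F\ge\frac12\zeta|rPQ|$.
- If $D<\Delta$, then $\zeta^2(P^2+Q^2)\le C\delta^{2k}$. The product $rPQ$ can be negative only on $[b_1,a_1]\cup[a_k,b_k]$. There $\zeta|rPQ|\le C\zeta\varepsilon_{\Delta/2}\Delta^k\le C\delta^{2k}$.

In both cases $F\ge\frac12\zeta|rPQ|-C\delta^{2k}$, which proves the first part of (14).

For the second part, take the smallest $\Delta$ with $v\in I_\Delta$. We may assume $|r|\ge2^k\delta$, since otherwise the first part suffices. Then $|r|\ge2\varepsilon_{\Delta/2}$, so $|z-b_j|\ge|r|/2$ for every $j$.

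One of these factors is also at least $\Delta/4$. This is immediate if $\Delta=\delta$. Otherwise $v\notin I_{\Delta/2}$, which forces $b_k-b_1>\Delta/2$. Hence $\zeta|rPQ|\ge c\,\delta^k|r|^k$, and (14) follows. ∎
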